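# Using Black-box Compression Codes for Phase Retrieval from a Single Coded Diffraction Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression-based phase retrieval recovers a signal in $\mathbb C^n$ from phaseless measurements, with a compression code of rate $r$ and distortion $\delta$ as the only prior. Bakhshizadeh, Maleki and Jalali proved that their algorithm GD-COPER reaches error $O(\delta)$ from $O(r^2)$ Gaussian measurements, provided that its starting point has correlation above $1/2$ with the signal. We prove a guarantee that is nearly linear in $r$ and holds for Fourier measurements. For an arbitrary code, $O(r\log^5 n)$ random pixels of one diffraction pattern, taken through one random sign or phase mask, stably determine any fixed signal that is sufficiently spread. Projected gradient descent on an exponential loss finds the signal at a geometric rate, from any constant initial correlation and without resampling. For images with a bounded peak-to-average ratio, the constant image is a valid starting point. The spread condition is necessary up to logarithmic factors. It can be dropped if $O(\log^2 n)$ Gaussian masks are used. For Gaussian matrices the same algorithm needs $O(r)$ measurements.

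## I. Introduction

### A. Motivation

Suppose that $x\in\mathbb C^n$ is observed through
$$y=|Ax|+e,\qquad A\in\mathbb C^{m\times n},\quad e\in\mathbb R^m,$$
and that a given compression code is known to describe $x$ with $r$ bits and error $\delta$. Bakhshizadeh, Maleki and Jalali [1] proposed two estimators for this problem: an exhaustive search over the codebook (COPER) and a projected gradient method (GD-COPER). Their theory assumes that $A$ has independent Gaussian entries, and for GD-COPER it requires $m\gtrsim r^2$.

Their experiments go well beyond this theory. Images are recovered from a single coded diffraction pattern, starting from a white image. Hu et al. [2] have recently demonstrated single-pattern recovery with learned priors, both numerically and on an optical bench. In this setting all measurements share one mask, so arguments based on independent rows do not apply. We study three questions.

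1. Does one coded diffraction pattern determine a compressible signal stably, whatever the code?
2. Can the signal be found with a few calls to the compressor, from a number of pixels nearly linear in $r$?
3. How accurate must the starting point be?

### B. Background on compression codes and measurement models

A code of rate $r\ge1$ has a codebook $\mathcal C\subset\mathbb C^n$ with $|\mathcal C|\le2^r$. We keep the assumptions under which GD-COPER is analyzed in [1]:

- The signal $x$ is fixed, and $x$ and all codewords have unit norm.
- Every rotation $e^{i\theta}x$ is within $\delta$ of a codeword.
- Compression followed by decompression returns a nearest codeword. We denote this map by $\mathcal P$ and relax the assumption in Section IV.

Let $n\ge4$, and let $F$ be the $n\times n$ matrix of the one- or two-dimensional discrete Fourier transform, with entries of modulus one. Let $\Phi\in\mathbb C^{p\times n}$, $p\le n$, be either $F$ or a matrix of $p$ independent, uniformly chosen rows of $F$. Given diagonal masks $D_1,\dots,D_L$ independent of $\Phi$, the matrix $A$ is obtained by stacking $\Phi D_1,\dots,\Phi D_L$, so that $m=Lp$.

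We call $A$ **$K$-adequate** in each of the following cases.

- **(S) Single mask.** Here $L=1$, and the mask entries are i.i.d., symmetric and of modulus one, for example random signs or uniform phases. We require
$$m\ge Kr\log^5n\qquad\text{and}\qquad Kr\|x\|_\infty^2\log^4n\le1 .$$
- **(M) Multiple masks.** The mask entries are i.i.d. $\mathcal{CN}(0,1)$. We require $L\ge K\log^2n$ and $m\ge Kr\log^4n$.
- **(G) Gaussian matrix.** The entries of $A$ are i.i.d. $\mathcal{CN}(0,1)$, which corresponds to Gaussian masks with $p=1$. We require $m\ge Kr$. Up to scaling, this is the model of [1].

We write $\operatorname{dist}(z,x)=\min_\theta\|z-e^{i\theta}x\|$. For $w\in\mathbb C^m$ we put $\langle w\rangle=\frac1m\sum_kw_k$ and $\|w\|_m=\|w\|/\sqrt m$. Scalar functions and products of vectors in $\mathbb C^m$ act entrywise. The constants $C$, and those hidden in $O(\cdot)$, are absolute unless a subscript shows a dependence.

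### C. Summary of our contributions

For the first question we use the amplitude form of COPER,
$$\hat x\in\arg\min_{c\in\mathcal C}\big\|y-|Ac|\big\| .\tag{1}$$
Theorem 1 bounds its error by $C(\delta+\|e\|_m)$ in all three models.

For the other two questions we replace the quartic loss of GD-COPER. Let $\varphi(w)=\exp(-4|w|^2)$. The loss $\langle\varphi(y)|Az|^2+\frac14\varphi(Az)\rangle$ has Wirtinger gradient
$$\nabla(z)=\tfrac1mA^*\big[(\varphi(y)-\varphi(Az))\,Az\big].$$
Our algorithm, exponential gradient descent for COPER (EGD-COPER), is
$$z_1=\mathcal P\Big(z_0-\tfrac5mA^*[\varphi(y)Az_0]\Big),\qquad z_{t+1}=\mathcal P\big(z_t-5\nabla(z_t)\big)\quad(t\ge1).\tag{2}$$
With one mask, an iteration costs two fast Fourier transforms and one call to the compressor. Theorem 2 shows that
$$\operatorname{dist}(z_t,x)\le2^{-t}+2\delta+C\|e\|_m .$$

| | Sensing matrix | Order of $m$ | Initial correlation |
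|---|---|---|---|
| [1, Thm. 2, Cor. 2] | Gaussian | $r^2$ | above $1/2$ |
| Theorem 2 | Gaussian | $r$ | any constant |
| Theorem 2 | $L\gtrsim\log^2n$ Gaussian masks | $r\log^4n$ | any constant |
| Theorem 2 | one mask, spread signal | $r\log^5n$ | any constant |

The main contribution is the last row. We do not claim that the original quartic iteration satisfies these bounds.

### D. Related work

Compression codes were used as priors for linear measurements in [4], [5]. For phaseless Gaussian measurements, Soltanolkotabi [6] proved local convergence of projected gradient methods with a number of measurements essentially linear in the complexity of the prior. Generative priors are treated in [7], [9]. Liu et al. [8] analyze a projected power method started from constant correlation, and the first step of (2) is a step of that kind. In view of these papers, the linear order in model (G) is to be expected. We include that model for direct comparison with [1]. The phase retrieval analyses in [6]–[9] all use independent rows.

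For coded diffraction patterns without a prior, the number of masks needed by PhaseLift has been reduced from $O(\log^4n)$ [10] to $O(\log^2n)$ [11] and recently to $O(\log n)$ [12]. A Gauss–Newton method without resampling is analyzed in [13] with $O(\log^6n)$ masks. These results use complete patterns, so $m>n$.

For one oversampled pattern, there are uniqueness results under constraints on the pixel values [14] and local convergence results [15]. Sparse signals can be recovered from few pixels if the masks are specially designed [16]. Without a prior, one pattern has an exact twin-image ambiguity [3]. To our knowledge, the literature contains no stability or convergence guarantee for a general prior and a subsampled random coded diffraction pattern.

We borrow several ideas. Exponential weights were used for spectral initialization by Gao and Xu [17]. Up to an additive constant, our loss is a Bregman divergence between intensities, a class of losses considered in [18]. The separation of large and small coordinates follows Krahmer and Ward [19], and the entropy estimate for the large coordinates is that of Rudelson and Vershynin [20]. For several masks, we expose the coordinates in order of magnitude, following the approach of Cherapanamjeri and Nelson [21] to randomized Hadamard transforms.

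### E. Organization of the paper

Sections II and III derive the guarantees for (1) and (2) from one concentration statement, Proposition 1. Section IV examines the assumptions. Section V proves Proposition 1.

## II. Theoretical Guarantees of Amplitude COPER

**Theorem 1.** *There are absolute constants $K,C$ such that the following holds for $K$-adequate $A$, with probability at least $1-C(e^{-r}+n^{-2})$. Every $c\in\mathcal C$ satisfies*
$$\operatorname{dist}(c,x)\le C\,\big\||Ac|-|Ax|\big\|_m ,\tag{3}$$
*and for every noise vector $e$, every solution of (1) satisfies*
$$\operatorname{dist}(\hat x,x)\le C(\delta+\|e\|_m).$$

**Remark 1.** The twin image of [3] does not contradict (3). It depends on the mask, while the codebook is fixed before the mask is drawn.

**Remark 2.** For Gaussian $A$, a routine small-ball argument also covers $m<Kr$. Let $\tau=\operatorname{dist}(c,x)>0$. Given $Ax$, the entries of $Ac$ are independent complex Gaussians of variance $1-|x^*c|^2\ge\tau^2/2$. Their moduli therefore have densities at most $C/\tau$, and
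$$\mathbb P\big(\||Ac|-|Ax|\|_m\le\lambda\tau\big)\le(C\lambda)^m .$$
A union bound gives (3) with constant $C2^{r/m}$. Step 4 below, which needs $\|Ah\|_m\le4$ for only one fixed $h$, then yields
$$\operatorname{dist}(\hat x,x)\le C2^{r/m}(\delta+\|e\|_m)$$
with probability at least $1-2e^{-m}$. For $e=0$ and $m=\eta r/\log_2(1/\delta)$, this is $C\delta^{1-1/\eta}$. The exponent is twice the one given by [1, Cor. 1].

To state the concentration result, put $f(w)=\varphi(w)w$ and
$$\Delta_\tau(u,\alpha)=\frac{f(u+\tau\alpha)-f(u)}{\tau},\qquad\Delta_0(u,\alpha)=Df(u)[\alpha],$$
where $Df$ is the real derivative.

**Proposition 1.** *For each $\varepsilon\in(0,1/2]$ there is $K_\varepsilon$ with the following property. Let $A$ be $K_\varepsilon$-adequate, and let $\mathcal V$ be a fixed set of at most $2^{4r}$ unit vectors. With probability at least $1-C(e^{-r}+n^{-2})$, for all $h,v\in\mathcal V$ and $\tau\in[0,\varepsilon^2]$, the vectors $u=Ax$, $a=Ah$, $b=Av$ satisfy*
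$$\|a\|_m\le4,\tag{4}$$
$$\Big|\langle\bar b\,\varphi(u)a\rangle-\tfrac15v^*h+\tfrac4{25}(v^*x)(x^*h)\Big|\le C\varepsilon,\tag{5}$$
$$\big|\langle\bar b\,\Delta_\tau(u,a)\rangle\big|\le\tfrac1{25}+|x^*h|+C\varepsilon .\tag{6}$$
*In model (G) the term $n^{-2}$ may be omitted.*

Note that (6) is only an upper bound. With one mask, the energy of $Ah$ can sit on a small fraction of the pixels, so its entries need not look Gaussian. The loss was chosen so that (6) is enough for contraction.

*Proof of Theorem 1.*

**Step 1: test vectors.** For $z\in\mathcal C$, let $x_z=e^{i\theta}x$ be a rotation of $x$ nearest to $z$, and let $\tau=\operatorname{dist}(z,x)$. If $\tau>0$, write $z=e^{i\theta}(x+\tau h_z)$. Then $\|h_z\|=1$ and $x^*h_z=-\tau/2$.

Let $\mathcal V$ consist of $x$, the codewords, the vectors $h_z$, the normalized differences of distinct codewords, and one further fixed unit vector, which is used in Section III. Then $|\mathcal V|\le2^{4r}$.

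We apply Proposition 1 twice: with a small absolute constant $\varepsilon_0$, and with a value $\varepsilon$ that is small compared with $\tau_0^2$, where $\tau_0=\varepsilon_0^2$.

**Step 2: contraction.** Let $\nabla_0$ be the gradient computed from $y=|u|$. We claim that
$$\big|v^*(z-5\nabla_0(z)-x_z)\big|\le\tfrac9{40}\tau\qquad\text{for all }v\in\mathcal V\text{ and all }z\in\mathcal C\text{ with }\tau\le\tau_0 .\tag{7}$$
For $\tau=0$ both sides vanish. Otherwise take $h=h_z$. Since
$$(\varphi(u)-\varphi(u+\tau a))(u+\tau a)=\tau\big[\varphi(u)a-\Delta_\tau(u,a)\big],$$
the left side of (7) equals
$$\tau\,\big|v^*h-5\langle\bar b\varphi(u)a\rangle+5\langle\bar b\Delta_\tau(u,a)\rangle\big| .$$
By (5) and (6), this is at most $\tau(\frac15+3\tau+C\varepsilon_0)$. Thus (7) holds if $\varepsilon_0$ is small.

**Step 3: proof of (3).** For real $\alpha,\beta$ we have
$$|(\varphi(\alpha)-\varphi(\beta))\beta|=|f(\alpha)-f(\beta)-\varphi(\alpha)(\alpha-\beta)|\le C|\alpha-\beta| .\tag{8}$$
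If $0<\tau\le\tau_0$, then (7) with $v=h_z$, followed by (4) and (8), gives
$$\tfrac34\tau\le5|h_z^*\nabla_0(z)|\le C\||Az|-|u|\|_m .$$
If $\tau>\tau_0$, apply (5) with $h=v=z$ and with $h=v=x$. Since $1-|x^*z|^2\ge\tau^2/2$,
$$\big\langle\varphi(u)(|Az|^2-|u|^2)\big\rangle\ge\tfrac4{25}(1-|x^*z|^2)-C\varepsilon\ge\tfrac1{25}\tau_0\tau .$$
By (4) and the Cauchy–Schwarz inequality, the left side is at most $8\||Az|-|u|\|_m$. This proves (3).

**Step 4: the estimator.** Take $c\in\mathcal C$ with $\operatorname{dist}(c,x)\le\delta$. Applying (4) to $h_c$ gives $\||Ac|-|u|\|_m\le4\delta$. By the optimality of $\hat x$, we get $\||A\hat x|-|u|\|_m\le4\delta+2\|e\|_m$. Now apply (3). ∎

## III. Theoretical Guarantees of EGD-COPER

**Theorem 2.** *For every $\rho\in(0,1]$ there are $K_\rho,c_\rho>0$ with the following property. Let $A$ be $K_\rho$-adequate, let $\delta\le c_\rho$, and fix a unit vector $w$. With probability at least $1-C(e^{-r}+n^{-2})$, the iterates (2) satisfy*
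$$\operatorname{dist}(z_t,x)\le2^{-t}+2\delta+C\|e\|_m\qquad\text{for all }t\ge1,\tag{9}$$
*simultaneously for all $z_0\in\mathcal C\cup\{w\}$ with $|x^*z_0|\ge\rho$ and all $e$ with $\|e\|_\infty\le c_\rho$.*

For a broad class of images the starting point can be written down.

**Corollary 1.** *Suppose that $\|x\|_\infty\le B/\sqrt n$ and that the entries of $x$ lie in a sector $|\arg\zeta|\le\psi<\pi/2$. Observe $m$ random pixels of one diffraction pattern, with a mask as in (S), where*
$$C_{B,\psi}\,r\log^5n\le m\le n .$$
*Start from $z_0=(1,\dots,1)^T/\sqrt n$. If $\delta$ and $\|e\|_\infty$ are at most $c_{B,\psi}$, then (9) holds with probability at least $1-C(e^{-r}+n^{-2})$.*

*Proof.* Since $\|x\|_1\ge1/\|x\|_\infty$, we have $|x^*z_0|\ge\|x\|_1\cos\psi/\sqrt n\ge\rho:=\cos\psi/B$. Also $\|x\|_\infty^2\le B^2/m$ and $B\ge1$. Hence $C_{B,\psi}=B^2K_\rho$ ensures both conditions of (S). ∎

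**Remark 3.** The corollary covers nonnegative images with a bounded peak-to-average ratio, and phase objects whose phase range is less than $\pi$. In [1], the bound is expressed through the $\alpha$-dimension $\kappa$ of a family of codes, in the regime $\delta=1/n$, $r=O(\kappa\log n)$. It then reads $m\gtrsim\kappa^2\log^2n$. In the same regime we need $\kappa\log n$ Gaussian measurements, or $\kappa\log^6n$ pixels of one pattern, and $O(\log n)$ calls to the compressor.

**Remark 4.** A code of rate $r$ is also a code of any larger rate. In model (G), replacing $r$ by $\lfloor m/K_\rho\rfloor$ makes the failure probability exponentially small in $m$.

The proof uses a standard property of projections.

**Lemma 1.** *Let $x'$ be a rotation of $x$, and suppose that $|v^*(q-x')|\le E$ for all $v\in\mathcal V$. If $z\in\mathcal C$ satisfies $\|q-z\|^2\le\min_{c\in\mathcal C}\|q-c\|^2+\gamma^2$, then $\|z-x'\|\le2E+\delta+\gamma$.*

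*Proof.* Choose $c\in\mathcal C$ within $\delta$ of $x'$, and put $d=\|z-x'\|$. Expanding the squares around $x'$ gives
$$d^2\le\delta^2+\gamma^2+2\operatorname{Re}(z-c)^*(q-x')\le\delta^2+\gamma^2+2E(d+\delta).$$
Hence $(d-E)^2\le(\delta+E)^2+\gamma^2$. ∎

*Proof of Theorem 2.* Work on the event of Step 1 above, with $w\in\mathcal V$ and with $\varepsilon$ small in terms of $\rho$.

Let $q=z_0-\frac5mA^*[\varphi(y)Az_0]$. By (4), (5) and the Lipschitz continuity of $\varphi$,
$$v^*q=\tfrac45(v^*x)(x^*z_0)+O(\varepsilon+\|e\|_\infty)\qquad(v\in\mathcal V).$$
All codewords have the same norm, so $z_1$ is also a nearest codeword to $5q/(4|x^*z_0|)$. Apply Lemma 1 to this vector, with $x'=(x^*z_0/|x^*z_0|)\,x$. For small $\varepsilon$ and $c_\rho$ we obtain
$$\operatorname{dist}(z_1,x)\le\delta+C(\varepsilon+\|e\|_\infty)/\rho\le\tau_0 .$$

Now suppose that $\tau=\operatorname{dist}(z_t,x)\le\tau_0$. Since $|Az_t|\le|u|+\tau|Ah_{z_t}|$, inequalities (4) and (8) give
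$$|v^*(\nabla(z_t)-\nabla_0(z_t))|\le C\|e\|_m+C\tau\|e\|_\infty .$$
Together with (7), this allows us to apply Lemma 1 with $E=\tau/4+C\|e\|_m$. Therefore
$$\operatorname{dist}(z_{t+1},x)\le\tfrac12\operatorname{dist}(z_t,x)+\delta+C\|e\|_m .$$
The right side is at most $\tau_0$ when $c_\rho$ is small, so the recursion holds for all $t\ge1$. Since $\tau_0\le1/2$, summing it proves (9). ∎

## IV. Discussion of Our Assumptions

*The spread condition.* Model (S) requires $r\|x\|_\infty^2$ to be at most of order $\log^{-4}n$. The shift invariance of Fourier magnitudes shows that, for fixed $\delta$, only the logarithmic factor can be improved.

**Proposition 2.** *Let $F$ be the one-dimensional transform, $k\le n/2$ and $\delta\in(0,1)$. There are a class $\mathcal Q$ of unit vectors, closed under rotations, and a code of distortion $\delta$ for $\mathcal Q$, such that $r\|x\|_\infty^2\le2+\log_2(\pi/\delta)$ on $\mathcal Q$ and the following holds. For any distribution of a mask $D$ with entries of modulus one, every estimator based on $(D,|FDx|)$ has error at least $1/\sqrt2$ with probability at least $1/2$ for some $x\in\mathcal Q$.*

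*Proof.* For $i=0,1$, let $\mathcal Q_i$ be the set of vectors supported on $\{ik,\dots,ik+k-1\}$ whose entries there have modulus $k^{-1/2}$. Put $\mathcal Q=\mathcal Q_0\cup\mathcal Q_1$. Rounding the phases gives a code with unit-norm codewords, distortion at most $\delta$ and rate $1+k\lceil\log_2(\pi/\delta)\rceil$.

Let $X_i$ be uniform on $\mathcal Q_i$. Given $D$, the vector $DX_i$ is again uniform on $\mathcal Q_i$. Since $\mathcal Q_1$ is a shift of $\mathcal Q_0$, the law of $(D,|FDX_i|)$ does not depend on $i$. The two sets are at distance $\sqrt2$, so no output is closer than $1/\sqrt2$ to both. ∎

*Inexact compressors.* Suppose that each call to the compressor returns a codeword whose squared distance to the input is within $\gamma^2$ of the minimum. Lemma 1 covers this case. The rescaling in the first step multiplies $\gamma^2$ by at most $5/(4\rho)$. Hence, after decreasing $c_\rho$, Theorem 2 holds for $\gamma\le c_\rho$ with $2\delta$ replaced by $2(\delta+\gamma)$.

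*Limitations.* Outside Corollary 1 we assume a correlated starting point, as [1] does. We have not optimized the constants or the powers of $\log n$. The experiments of [1] use a cosine transform and masks with zero entries, and our models do not include that exact design.

## V. Proofs

This section proves Proposition 1. Throughout, $g$ is a row vector with i.i.d. $\mathcal{CN}(0,1)$ entries, and $U=gx$.

### A. Preliminaries

Let $J_1(u)\alpha=\varphi(u)\alpha$ and $J_2(u)\alpha=\Delta_0(u,\alpha)$. Both maps are real-linear in $\alpha$, and their coefficients are even Schwartz functions of $u$.

**Lemma 2.** *Put $Q_i(h,v)=\mathbb E[\overline{gv}\,J_i(U)(gh)]$. For all $h,v\in\mathbb C^n$,*
$$Q_1(h,v)=\tfrac15v^*h-\tfrac4{25}(v^*x)(x^*h),\qquad Q_2(h,v)=\tfrac1{25}v^*h-\tfrac{16}{125}(v^*x)\operatorname{Re}(x^*h).$$
*Moreover, $\mathbb E\varphi(U)=\frac15$ and $\mathbb E\Delta_\tau(U,\alpha)=\frac\alpha{25}\exp(-\frac45\tau^2|\alpha|^2)$.*

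*Proof.* The variable $|U|^2$ is standard exponential, so $\mathbb E\varphi(U)=\frac15$ and $\mathbb E|U|^2\varphi(U)=\frac1{25}$. Splitting $h$ and $v$ along $x$ and $x^\perp$ gives $Q_1$.

In the same way, $\mathbb E[\overline{gv}f(gz)]=v^*z/(1+4\|z\|^2)^2$. Differentiating at $z=x$ in the direction $h$ gives $Q_2$.

Finally, completing the square gives $\mathbb Ef(U+w)=\frac w{25}e^{-4|w|^2/5}$. ∎

**Lemma 3.** *Each of the following holds with probability at least $1-n^{-2}$.*

*(a) For given $s,\varepsilon$ with $p\ge C\varepsilon^{-2}s\log^4n$, every $s$-sparse $\xi$ satisfies $\big|\|\Phi\xi\|^2/p-\|\xi\|^2\big|\le\varepsilon\|\xi\|^2$.*

*(b) Every $w$ satisfies $\|\Phi w\|\le C(\sqrt p\,\|w\|+\|w\|_1\log^2n)$, and hence*
$$\|\Phi\operatorname{diag}(w)\|\le C(\sqrt p\,\|w\|_\infty+\|w\|\log^2n).$$

*(c) $\|\Phi\operatorname{diag}(x)\|^2\le C(p\|x\|_\infty^2+\log n)$.*

*Proof.* All three statements are immediate for $\Phi=F$. For random rows, (a) is the restricted isometry theorem [22, Thm. 12.31].

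For (b), use (a) with $\varepsilon=1/2$ and the largest permitted $s$. Cutting $w$ into blocks of $s$ entries in decreasing order of modulus gives $\|\Phi w\|\le\sqrt{2p}\,(\|w\|+\|w\|_1/\sqrt s)$. If no $s\ge1$ is permitted, then $p\le C\log^4n$, and we use $\|\Phi w\|\le\sqrt p\,\|w\|_1$.

For (c), the rows of $\Phi\operatorname{diag}(x)$ are independent unit vectors with second moment matrix $\operatorname{diag}(|x_j|^2)$. By the matrix Chernoff bound [23], the squared norm exceeds $\lambda$ with probability at most $ne^{-\lambda}$ whenever $\lambda\ge e^2p\|x\|_\infty^2$. ∎

*Truncation.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$T(\alpha)=\alpha\chi(\varepsilon|\alpha|),\qquad\vartheta(\alpha)=\big(|\alpha|-\tfrac1{2\varepsilon}\big)_+,\qquad\Psi_i(u,a,b)=\overline{T(b)}\,J_i(u)T(a).$$
The function $\Psi_i$ is Schwartz, and $\vartheta$ is convex and $1$-Lipschitz. We have $|T(\alpha)|\le\min\{|\alpha|,2/\varepsilon\}$ and $|\alpha-T(\alpha)|\le2\vartheta(\alpha)$. Consequently,
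$$|\bar bJ_i(u)a-\Psi_i(u,a,b)|\le C\big(|b|\vartheta(a)+|a|\vartheta(b)\big).\tag{10}$$
Also $\vartheta(\alpha)\le\varepsilon|\alpha|^2/2$. For $\|w\|\le1$, the variables $gw$ and, given $\Phi$, $(Aw)_k$ have fourth absolute moment at most $3$. Therefore
$$\mathbb E\vartheta(gw)^2\le\varepsilon^2,\qquad\mathbb E\vartheta((Aw)_k)^2\le\varepsilon^2 .\tag{11}$$

Let $R_\tau=\Delta_\tau-\Delta_0$. Then $R_\tau(u,0)=0$, and the derivative of $R_\tau$ in $\alpha$ is $Df(u+\tau\alpha)-Df(u)$. Hence
$$|R_\tau(u,\alpha)-R_\tau(u,\alpha')|\le C|\alpha-\alpha'|\min\{1,\tau(|\alpha|+|\alpha'|)\}.\tag{12}$$
Since $|w|\le1/\varepsilon+\vartheta(w)$, we also have
$$|w|\min\{1,\tau\lambda\}\le\varepsilon\lambda+\vartheta(w)\qquad(w\in\mathbb C,\ \lambda\ge0,\ \tau\le\varepsilon^2).\tag{13}$$

We will twice use the inequality $\|P^{1/2}-\tilde P^{1/2}\|\le\|P-\tilde P\|^{1/2}$ for positive semidefinite matrices.

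### B. Concentration for a single mask

In this subsection we work in model (S). We condition on a matrix $\Phi$ that satisfies Lemma 3(b),(c), and we let $d$ be the diagonal of the mask $D$.

We use Talagrand's inequality [24, Thm. 2.1.13]: a convex $\ell$-Lipschitz function of independent complex variables bounded by one deviates from its mean by more than $\lambda\ell$ with probability at most $Ce^{-\lambda^2/C}$.

Call $G:\mathbb C^q\to\mathbb C$ **$\ell$-regular** if its real and imaginary parts are differences of convex $\ell$-Lipschitz functions. This property is preserved by translation and averaging. Every Schwartz function is $\ell$-regular for some $\ell$. Indeed, $\sqrt{1+|w|^2}$ is $1$-Lipschitz with Hessian at least $(1+|w|^2)^{-3/2}I$, so adding a large multiple of it makes the real and imaginary parts convex.

In the next two lemmas, $W$ is a fixed $n\times q$ matrix with $q\le3$ and columns $w_i$ of norm at most one, and $(AW)_k$ is the $k$th row of $AW$.

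**Lemma 4.** *Suppose that $\|\Phi\operatorname{diag}(w_i)\|\le\sigma\sqrt m$ for all $i$ and that $G_k$ is $\ell_k$-regular. Then $Y=\frac1m\sum_kG_k((AW)_k)$ satisfies*
$$\mathbb P\big(|Y-\mathbb EY|>\lambda\sigma\|\ell\|_m\big)\le Ce^{-\lambda^2/C}.$$

*Proof.* The real and imaginary parts of $Y$ are differences of convex functions of $d$. By the Cauchy–Schwarz inequality, these functions are $\sqrt3\,\sigma\|\ell\|_m$-Lipschitz. Apply Talagrand's inequality to each. ∎

**Lemma 5.** *Suppose that the entries of $W$ are bounded by $\beta$. There are $\omega_k\ge0$ with $\|\omega\|_m\le C(\beta+\log^2n/\sqrt m)$ such that, for every $k$ and every $1$-Lipschitz $G$,*
$$|\mathbb EG((AW)_k)-\mathbb EG(gW)|\le C(\beta^{1/3}+\omega_k^{1/2}).$$

*Proof.* The row $(AW)_k$ is a sum of independent centered vectors in $\mathbb R^{2q}$ whose third absolute moments add up to at most $C\beta$. Smoothing $G$ with a Gaussian kernel of width $\beta^{1/3}$ changes it by at most $C\beta^{1/3}$ and bounds its third derivatives by $C\beta^{-2/3}$. By Lindeberg's replacement argument, we may therefore replace $(AW)_k$ by a Gaussian vector with the same real covariance, at a cost of $C\beta^{1/3}$.

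This vector has the same Hermitian covariance as $gW$. Its pseudo-covariances are
$$(\mathbb Ed_1^2)\sum_j\Phi_{kj}^2W_{ji}W_{ji'},$$
while those of $gW$ vanish. Let $\omega_k$ be the sum of their moduli. The two real covariance matrices differ by at most $C\omega_k$, so coupling the Gaussians through their square roots costs $C\omega_k^{1/2}$.

The rows of $F$ are characters of a cyclic group or of a product of two cyclic groups. Thus $\Phi_{kj}^2=\Phi_{k,2j}$, and $j\mapsto2j$ is at most four-to-one. Each sum over $j$ above is therefore $(\Phi\xi)_k$ for a vector $\xi$, independent of $k$, with $\|\xi\|\le2\beta$ and $\|\xi\|_1\le1$. Lemma 3(b) now bounds $\|\omega\|_m$. ∎

*Proof of Proposition 1 in model (S).* Put $s=\lceil K_1r\rceil$, with $K_1$ large in terms of $\varepsilon$. Then choose $K=K_\varepsilon$ large in terms of $K_1$ and $\varepsilon$. We have $s\le n$, and we may assume that Lemma 3(a) holds for $s$ and $\varepsilon$. With $\sigma=\|\Phi\operatorname{diag}(x)\|/\sqrt m$, the conditions of (S) and Lemma 3(c) give
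$$\sqrt s\,\Big(\|x\|_\infty+\sigma\log^2n+\frac{\log^2n}{\sqrt m}\Big)\le C\sqrt{K_1/K}.\tag{14}$$
The right side can be made as small as we wish.

**Step 1: sparse vectors.** Let $\Sigma$ be the set of $s$-sparse vectors in the unit ball. Let $\Gamma(u,\alpha)$ be either $\varphi(u)\alpha$ or $\Delta_\tau(u,\alpha)$ with $0\le\tau\le1$, and put $\Gamma^\circ(\alpha)=\mathbb E\Gamma(U,\alpha)$. We claim that, with probability at least $1-Cn^{-2}$,
$$\big|\langle\bar b\,(\Gamma(u,a)-\Gamma^\circ(a))\rangle\big|\le C\varepsilon\qquad\text{for all }a,b\in\Phi\Sigma\text{ and all such }\Gamma.\tag{15}$$
Every $a\in\Phi\Sigma$ satisfies $\|a\|_m\le\sqrt2$ and $\|a\|_\infty\le\sqrt s$.

Fix $\Gamma$. For deterministic $a,b\in\Phi\Sigma$, let $X(a,b)=\langle\bar b(\Gamma(u,a)-\mathbb E\Gamma(u,a))\rangle$. We have $\Gamma(\cdot,0)=0$, and $\Gamma(\cdot,\alpha)-\Gamma(\cdot,\alpha')$ is $C|\alpha-\alpha'|$-regular. For $\Delta_\tau$, this follows from
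$$\Delta_\tau(u,\alpha)-\Delta_\tau(u,\alpha')=\int_0^1Df\big(u+\tau\alpha'+\theta\tau(\alpha-\alpha')\big)[\alpha-\alpha']\,d\theta .$$
Apply Lemma 4 with $W=x$ and $\ell_k=C(|b_k||a_k-a_k'|+|a_k'||b_k-b_k'|)$. It shows that $X(a,b)-X(a',b')$ has subgaussian norm at most
$$C\sigma\max\{\|a-a'\|_\infty,\|b-b'\|_\infty\}.$$

Let $N(\nu)$ be the covering number of $\Phi\Sigma\times\Phi\Sigma$ at radius $\nu$ in this maximum metric. Maurey's estimate [20], [22, Sec. 12.5] and the volume bound give, respectively,
$$\log N(\nu)\le Cs\nu^{-2}\log^2n\quad(\nu\le2\sqrt s),\qquad\log N(\nu)\le Cs\log(n/\nu)\quad(\nu\le1).$$
Using the first bound for $\nu\ge1$ and the second for $\nu\le1$, we get $\int_0^{2\sqrt s}\sqrt{\log N(\nu)}\,d\nu\le C\sqrt s\log^2n$. Since $X(0,0)=0$, Dudley's inequality in tail form [25, Thm. 8.1.6] gives
$$\sup|X|\le C\sigma\sqrt s\,(\log^2n+\lambda)$$
with probability at least $1-Ce^{-\lambda^2}$.

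Take $\lambda^2=\log(n^3/\varepsilon)$, and take a union bound over a grid of values of $\tau$ with spacing $\varepsilon/n$. By (14), $\sup|X|\le\varepsilon$ at every grid point and for $\Gamma=\varphi(u)\alpha$. Moving $\tau$ to a grid point costs $C\varepsilon$, because $|\partial_\tau\Delta_\tau(u,\alpha)|\le C|\alpha|^2$ and $\langle|b||a|^2\rangle\le2\sqrt s$.

Finally, apply Lemma 5 with $W=x$. Replacing $\mathbb E\Gamma(u_k,\cdot)$ by $\Gamma^\circ$ costs at most
$$C\big\langle|a||b|(\|x\|_\infty^{1/3}+\omega^{1/2})\big\rangle\le C\|x\|_\infty^{1/3}+C\langle|a||b|\omega\rangle^{1/2}\le C\|x\|_\infty^{1/3}+C(\sqrt s\,\|\omega\|_m)^{1/2}.$$
By (14) this is at most $\varepsilon$, which proves (15).

**Step 2: small coordinates.** Fix $h,v\in\mathcal V$, and let
$$S=\{j:|h_j|^2+|v_j|^2>2/s\},$$
so that $|S|\le s$. Let $\sharp$ and $\flat$ denote the restrictions of $x,h,v$ to $S$ and to its complement. Write $u^\sharp=Ax^\sharp$, $a^\flat=Ah^\flat$, and so on.

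Since $|d_j|=1$, the vectors $a^\sharp$ and $b^\sharp$ lie in $\Phi\Sigma$ for every realization of the mask. By (14) and Lemma 3(a), we may assume that $\|x^\sharp\|$ and $\|u^\sharp\|_m$ are at most $\varepsilon^3$. Each $w\in\{x^\flat,h^\flat,v^\flat\}$ has $\|w\|_\infty\le\sqrt{2/s}$, so Lemma 3(b) and (14) give $\|\Phi\operatorname{diag}(w)\|\le C\sqrt{m/s}$.

Thus $\|Aw\|_m$ and $\|\vartheta(Aw)\|_m$ are convex $C/\sqrt s$-Lipschitz functions of $d$. By Talagrand's inequality and (11), outside an event of probability $Ce^{-s/C_\varepsilon}$,
$$\|a^\flat\|_m,\ \|b^\flat\|_m\le2,\qquad\|\vartheta(a^\flat)\|_m,\ \|\vartheta(b^\flat)\|_m\le2\varepsilon .\tag{16}$$
In particular, (4) holds.

The difference $\langle\bar bJ_i(u)a\rangle-\langle\overline{b^\sharp}J_i(u)a^\sharp\rangle$ is a sum of three terms, each containing $a^\flat$ or $b^\flat$. Replacing these two vectors by their truncations costs $C\varepsilon$, by (16). Replacing $u$ by $u^\flat$ then costs $C\varepsilon^{-2}\|u^\sharp\|_m\le C\varepsilon$. We are left with
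$$Y=\Big\langle\overline{b^\sharp}J_i(u^\flat)T(a^\flat)+\overline{T(b^\flat)}J_i(u^\flat)a^\sharp+\Psi_i(u^\flat,a^\flat,b^\flat)\Big\rangle .$$

Condition on the mask entries in $S$. The $k$th summand is then a $C_\varepsilon(1+|a_k^\sharp|+|b_k^\sharp|)$-regular function of $(u_k^\flat,a_k^\flat,b_k^\flat)$. By Lemma 4, $Y$ is within $\varepsilon$ of its conditional mean, outside an event of probability $Ce^{-s/C_\varepsilon}$.

The first two terms of $Y$ change sign when all mask entries outside $S$ change sign, so their conditional means vanish. By Lemma 5 with $\beta=\sqrt{2/s}$, the mean of the third term is within $\varepsilon$ of $\mathbb E\Psi_i(gx^\flat,gh^\flat,gv^\flat)$. By (10), (11) and $\|x^\sharp\|\le\varepsilon^3$, this expectation is within $C\varepsilon$ of $Q_i(h^\flat,v^\flat)$. Therefore
$$\langle\bar bJ_i(u)a\rangle-\langle\overline{b^\sharp}J_i(u)a^\sharp\rangle=Q_i(h^\flat,v^\flat)+O(\varepsilon),\qquad i=1,2.\tag{17}$$
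There are at most $2^{8r}$ pairs $(h,v)$. For large $K_1$, (16) and (17) hold for all of them with probability at least $1-Ce^{-r}$.

**Step 3: combining the two parts.** The vectors $Dh^\sharp$ and $Dv^\sharp$ are both supported on $S$, and $D$ is unitary. By (15), Lemma 2 and Lemma 3(a),
$$\langle\overline{b^\sharp}\varphi(u)a^\sharp\rangle=\tfrac15(v^\sharp)^*h^\sharp+O(\varepsilon),\qquad\big|\langle\overline{b^\sharp}\Delta_\tau(u,a^\sharp)\rangle\big|\le\tfrac1{25}\|h^\sharp\|\|v^\sharp\|+C\varepsilon .\tag{18}$$
The inner products of $x$ with $h^\sharp$ and $v^\sharp$ are at most $\varepsilon^3$ in modulus. Hence the first part of (18), together with (17) for $i=1$, proves (5).

For (6), inequalities (12) and (13) give, entrywise,
$$\begin{aligned}\big|\bar bR_\tau(u,a)-\overline{b^\sharp}R_\tau(u,a^\sharp)\big|&\le|b^\flat||R_\tau(u,a)|+|b^\sharp||R_\tau(u,a)-R_\tau(u,a^\sharp)|\\&\le C|a|\big(\varepsilon|a|+\vartheta(b^\flat)\big)+C|b^\sharp|\big(\varepsilon|a|+\varepsilon|a^\sharp|+\vartheta(a^\flat)\big).\end{aligned}$$
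By (16), the average of the right side is at most $C\varepsilon$. Adding (17) for $i=2$, we obtain
$$\langle\bar b\Delta_\tau(u,a)\rangle=\langle\overline{b^\sharp}\Delta_\tau(u,a^\sharp)\rangle+Q_2(h^\flat,v^\flat)+O(\varepsilon).$$
By (18) and Lemma 2, the modulus of this quantity is at most
$$\tfrac1{25}\big(\|h^\sharp\|\|v^\sharp\|+\|h^\flat\|\|v^\flat\|\big)+|x^*h|+C\varepsilon .$$
The expression in parentheses is at most one, which proves (6). ∎

### C. Concentration for Gaussian masks

We use Gaussian concentration in the following form: an $\ell$-Lipschitz function of i.i.d. $\mathcal{CN}(0,1)$ variables exceeds its mean by more than $\ell\sqrt\lambda$ with probability at most $e^{-\lambda}$.

**Lemma 6.** *Let $H:\mathbb C^3\to[0,\infty)$ be $1$-Lipschitz and let $\eta\in(0,1)$. Assume (M) or (G), with $K$ large in terms of $\eta$. With the probability stated in Proposition 1, every $W=[x,h,v]$ with $h,v\in\mathcal V$ satisfies*
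$$\Big(\frac1m\sum_kH((AW)_k)^2\Big)^{1/2}\le\big(\mathbb EH(gW)^2\big)^{1/2}+\eta .$$

*Proof.* In model (G), the left side is a $\sqrt{3/m}$-Lipschitz function of $A$, and its mean is at most $(\mathbb EH(gW)^2)^{1/2}$. Take $\lambda=7r$ and a union bound over $W$.

In model (M), condition on Lemma 3(b). Let $\zeta$ be an independent standard complex Gaussian row vector in $\mathbb C^3$. For $V\in\mathbb C^{n\times3}$ and $B\in\mathbb C^{3\times3}$, define
$$Z(V,B)=\Big(\frac1m\sum_k\mathbb E_\zeta H((AV)_k+\zeta B)^2\Big)^{1/2}.$$
Minkowski's inequality gives
$$|Z(V,B)-Z(\tilde V,\tilde B)|\le\|A(V-\tilde V)\|_F/\sqrt m+\|B-\tilde B\|_F .\tag{19}$$

*One step.* Consider triples $(V,V',B)$ of matrices with Frobenius norms at most $\sqrt3$, where $V$ and $V'$ have disjoint sets of nonzero rows. Put $B'=(B^*B+V'^*V')^{1/2}$.

Condition on the mask entries that act on $V$. Each row of $AV'$ is distributed as $gV'$, so the conditional mean of $Z(V+V',B)^2$ is $Z(V,B')^2$. By Lemma 3(b), $Z(V+V',B)$ is Lipschitz in the remaining mask entries, with constant
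$$\ell(V')=C\Big(\frac{\max_{i,j}|V'_{ij}|}{\sqrt L}+\frac{\log^2n}{\sqrt m}\Big).$$
Hence
$$\mathbb P\big(Z(V+V',B)>Z(V,B')+\ell(V')\sqrt\lambda\big)\le e^{-\lambda}.\tag{20}$$

*A uniform version.* Since $\mathbb E\|A\|_F^2=mn$, we have $\|A\|\le n^{3/2}\sqrt m$ with probability at least $1-n^{-2}$. Round the real and imaginary parts of a triple toward zero, to multiples of $\eta^2/(C'n^3)$, where $C'$ is a large absolute constant. This does not increase the supports, the norms or $\ell(V')$. By (19) and the square-root inequality, it changes $Z(V+V',B)-Z(V,B')$ by at most $\eta/(4n)$.

For $N\ge1$, there are at most $n^{C_\eta N}$ rounded triples in which $V+V'$ has at most $N$ nonzero rows. Apply (20) to each of them with $\lambda=(C_\eta+2)N\log n$, and sum over $N$. With probability at least $1-3n^{-2}$, every triple in which $V+V'$ has $N$ nonzero rows then satisfies
$$Z(V+V',B)\le Z(V,B')+C_\eta\ell(V')\sqrt{N\log n}+\frac\eta{4n}.\tag{21}$$
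The case $N=0$ is trivial.

*Summing over scales.* Let $S_j$ index the rows of $W$ whose squared norm exceeds $3\cdot2^{-j}$. Since $\|W\|_F^2=3$,
$$S_0=\emptyset,\qquad|S_j|\le2^j,\qquad\sum_j2^{-j}|S_j|\le2 .$$
Let $W_j$ be the restriction of $W$ to $S_j$, and let $B_j=((W-W_j)^*(W-W_j))^{1/2}$. Let $j_*$ be the largest $j\ge1$ with $2^j\le\min\{n,r/\log n\}$, and put $j_*=0$ if there is none.

For $1\le j\le j_*$, apply (21) to $(W_{j-1},W_j-W_{j-1},B_j)$. For this triple, $B'=B_{j-1}$, and the entries of $V'$ are at most $\sqrt6\,2^{-j/2}$. Summing over $j$ and using the Cauchy–Schwarz inequality, we get
$$Z(W_{j_*},B_{j_*})-Z(0,B_0)\le C_\eta\Big(\sqrt{\frac{j_*\log n}L}+\sqrt{\frac rm}\log^2n\Big)+\frac\eta4\le\frac\eta2 .$$

For the last step, apply (20) to $(W_{j_*},W-W_{j_*},0)$ with $\lambda=7r$, and take a union bound over $W$. We have $2^{-j_*}\le2\max\{1/n,\log n/r\}$ and $m\le nL$. Hence, with probability at least $1-e^{-r}$,
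$$Z(W,0)-Z(W_{j_*},B_{j_*})\le C\Big(\sqrt{\frac{\log n}L}+\sqrt{\frac rm}\log^2n\Big)\le\frac\eta2 .$$
Since $Z(0,B_0)^2=\mathbb EH(gW)^2$, the lemma follows. ∎

*Proof of Proposition 1 in models (M) and (G).* Apply Lemma 6 to $H(u,a,b)=|a|$ and to $H(u,a,b)=\vartheta(a)$. With (11), this gives $\|Ah\|_m\le2$ and $\|\vartheta(Ah)\|_m\le2\varepsilon$ for all $h\in\mathcal V$. In particular, (4) holds.

Let $M=1+\max_i\sup|\Psi_i|$. The eight functions $(M\pm\operatorname{Re}\Psi_i)^{1/2}$ and $(M\pm\operatorname{Im}\Psi_i)^{1/2}$ are bounded and Lipschitz, with constants that depend only on $\varepsilon$. Apply Lemma 6 to suitable multiples of them, with $\eta$ small in terms of $\varepsilon$, and square the resulting inequalities. This gives
$$|\langle\Psi_i(u,a,b)\rangle-\mathbb E\Psi_i(gx,gh,gv)|\le\varepsilon .$$
By (10) and (11), it follows that $\langle\bar bJ_i(u)a\rangle=Q_i(h,v)+O(\varepsilon)$. For $i=1$, this is (5).

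By (12) and (13), we have $|\bar bR_\tau(u,a)|\le C|a|(\varepsilon|a|+\vartheta(b))$, and the average of the right side is $O(\varepsilon)$. The case $i=2$ and Lemma 2 now give (6). ∎

## VI. Conclusions

An arbitrary compression code, accessed only through compression and decompression, is a sufficient prior for stable phase retrieval of spread signals from one subsampled coded diffraction pattern. The number of pixels is linear in the rate up to logarithmic factors, and any constant initial correlation suffices. With $O(\log^2n)$ Gaussian masks, no spread condition is needed. The optimal logarithmic factors remain open, as does the extension to the learned denoisers used in practice.
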